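# Optimal private detection of nonlinear dependence between data hosted across two parties

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples two parties need in order to test, under differential privacy, whether the attributes they hold about the same individuals are dependent. For two attributes with $k$ values each, detecting dependence of size $\alpha$ in total variation takes $\Theta(k^{3/2}/(\alpha^2\varepsilon^2))$ samples. For a $\beta$-smooth density of two real attributes, the minimax separation rate is $(n\varepsilon^2)^{-2\beta/(4\beta+3)}$. The lower bounds hold for every protocol, with unlimited rounds and unlimited reuse of records. One message of noisy random projections attains them. We also treat unequal alphabets and dimensions, up to a squared logarithm in one range of parameters. With unequal privacy budgets, a second message can save a polynomial factor. The main tool is a second-order bound on what a private conversation reveals about a contingency table.

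## 1 Introduction

When two organizations hold different attributes of the same people, the first statistical question is whether those attributes are related at all.

**Problem statement:** Alice holds $X_1,\dots,X_n$ and Bob holds $Y_1,\dots,Y_n$, where the pairs are drawn independently from an unknown distribution. How large must $n$ be for a differentially private conversation to detect an arbitrary, possibly nonlinear, dependence between $X$ and $Y$?

### 1.1 Motivation

Vepakomma, Pushpita and Raskar (2021) proposed that Alice release noisy random projections of her data, from which Bob estimates distance correlation. They named independence testing as a main application, and Vepakomma et al. (2022) developed such a test. These papers bound the error of a particular statistic. They leave open which dependences can be detected, and whether a longer conversation would detect more.

#### 1.1.1 What is known about privately detecting dependence

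1. **Testing with a trusted curator.** Without privacy, a $k\times k$ table needs $\Theta(k/\alpha^2)$ samples (Diakonikolas and Kane, 2016). A curator achieves the same order for constant $\varepsilon$. Kim and Schrab (2023) give optimal kernel tests in this model.

2. **Testing with local privacy.** If each individual randomizes their own pair using public coins, the answer is $\Theta(k^2/(\alpha^2\varepsilon^2))$ (Acharya et al., 2021). Local lower bounds do not apply to two parties, since each party can compute on an entire column.

3. **Linear dependence across two parties.** McGregor et al. (2010) proved lower bounds for private inner products. Chakraborty, Auddy and Cai (2025) found minimax rates for a scalar correlation, and Auddy, Cai and Chakraborty (2026) for linear regression. Both papers allow interaction.

4. **Dependence under limited communication.** Andoni, Malkin and Nosatzki (2019) study two-party independence testing with few bits or with cryptographic security. Hadar et al. (2019) bound the divergence that an interactive protocol can create between independence and a fixed correlation.

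Comparing independence with one fixed alternative cannot settle our problem. Appendix C shows that any known alternative can be detected with $O(k/(\alpha^2\varepsilon^2))$ samples. The remaining difficulty comes from not knowing the form of the dependence, which the parties might learn as they talk.

### 1.2 Contributions

1. We find the sample complexity for finite alphabets (Theorem 1). For constant $\alpha$ and $\varepsilon$, the central, two-party and local models need $k$, $k^{3/2}$ and $k^2$ samples respectively.
2. We find the minimax rate for smooth densities (Theorem 2). Relative to the classical rate, privacy doubles the smaller of the two dimensions and leaves the larger unchanged.
3. We show that unequal budgets can make a second message useful, and give the optimal rate (Theorem 3).
4. We prove a bilinear bound for arbitrary private protocols (Theorem 4), from which the interactive lower bounds follow.

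To our knowledge, these are the first matching bounds for two-party private independence testing over large alphabets or nonparametric classes.

## 2 Preliminaries

### 2.1 Private two-party protocols

**Protocols.** The parties exchange any number of messages. Each message may depend on the sender's whole dataset, private and public coins, and earlier messages. The transcript $\pi$ consists of the messages and public coins. At the end, one designated party forms a verdict $T\in\{0,1\}$ from everything it knows. Computation is unrestricted.

**Privacy.** A protocol is $(\varepsilon,\delta)$-private if
$$\Pr[\pi\in E]\le e^{\varepsilon}\Pr[\pi'\in E]+\delta$$
for every event $E$, whenever $\pi$ and $\pi'$ arise from inputs differing in one $X_i$ or one $Y_i$. We also allow separate budgets $\varepsilon_A$ for Alice's records and $\varepsilon_B$ for Bob's. All budgets lie in $(0,1]$. The verdict stays with the party that forms it. Our lower bounds therefore also cover published verdicts.

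**Note:** If the parties' inputs and private randomness are independent, they remain independent given $\pi$. This standard fact also underlies the bounds of McGregor et al. (2010).

### 2.2 Testing problems

A *test* outputs $1$ with probability at most $1/3$ under independence, and at least $2/3$ under every alternative.

**a.) Finite alphabets.** The distribution $P$ on $[k]\times[m]$ is arbitrary. The alternatives satisfy $\mathrm{TV}(P,P_X\otimes P_Y)\ge\alpha$.

**b.) Smooth densities.** The density $f$ on $[0,1]^{d_1}\times[0,1]^{d_2}$ has $\beta$-Hölder norm at most $R$, where $\beta>0$ and $R\ge2$. The alternatives satisfy $\|f-f_Xf_Y\|_2\ge\rho$.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the operator, Frobenius and Schatten norms, and put $L=\log(em)$. The symbol $\lesssim$ hides a universal constant. For smooth densities, it may depend on $\beta,R,d_1,d_2$.

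## 3 Method

### 3.1 Approach

The party with the smaller alphabet speaks. Continuous data are first binned.

> **One-message test**
>
> Split the records into 40 equal batches. In each batch:
>
> 1. **Alice's side:** Draw uniform signs $u(1),\dots,u(k)$. For each record, send an independent sign $W_i$ with mean $\tanh(\varepsilon/2)\,u(X_i)$.
> 2. **Bob's side:** Test whether the law of $(W,Y)$ equals the product of its marginals, with error probability $1/200$.
>
> Bob rejects independence if some batch does.

Each $X_i$ enters one randomized response, so the protocol is $(\varepsilon,0)$-private. Random hashing to one bit comes from locally private testing (Acharya et al., 2021).

The value $u(X_i)$ is a random projection of the one-hot encoding of $X_i$. Also, the squared $\ell_2$ distance between Bob's two laws is a constant multiple of the squared distance covariance of $W$ and the one-hot encoding of $Y$. The protocol thus follows the design of Vepakomma et al. (2021), with a constant number of projections and none on Bob's side.

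### 3.2 Utility results

Below, $c,C,\alpha_0$ are positive universal constants, $2\le k\le m$, and $0<\alpha\le\alpha_0$.

**Theorem 1 (Finite alphabets).** *Let*
$$N=\frac{k\sqrt m}{\alpha^2\varepsilon^2}+\left(\frac{km}{\alpha^2\varepsilon^2}\right)^{2/3}.$$
*The one-message test succeeds with $CN$ samples. If $\delta\le N^{-14}$, every $(\varepsilon,\delta)$-private test needs $cN/L^2$ samples. It needs $cN$ samples if the second term of $N$ is the larger one, or if*
$$\alpha^2\sqrt m\,L^4\le k.\tag{1}$$
*In particular, for $k=m$ the sample complexity is $\Theta(k^{3/2}/(\alpha^2\varepsilon^2))$.*

**Theorem 2 (Smooth densities).** *Let $d_1\le d_2$, let $\rho$ be sufficiently small, and put*
$$N=\varepsilon^{-2}\rho^{-(4\beta+2d_1+d_2)/(2\beta)}.$$
*One $(\varepsilon,0)$-private message gives a test with $O(N)$ samples. If $\delta\le N^{-14}$, every $(\varepsilon,\delta)$-private test needs $\Omega(N)$ samples when $d_2<4\beta+2d_1$, and $\Omega(N/\log^2(1/\rho))$ otherwise.*

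The classical exponent has $d_1+d_2$ in place of $2d_1+d_2$; see Albert et al. (2022) for Sobolev classes.

**Theorem 3 (Unequal budgets).** *Assume (1) and $\delta=0$. The sample complexity on $[k]\times[m]$ is*
$$\Theta\left(\frac1{\alpha^2}\min\left\{\frac{k\sqrt m}{\varepsilon_A^2},\ \frac{k\sqrt m}{\varepsilon_A\varepsilon_B},\ \frac{m\sqrt k}{\varepsilon_B^2}\right\}\right),$$
*and two messages attain it. For protocols with one simultaneous round, it is the same expression without the middle term.*

When $\varepsilon_A^2=\varepsilon_B^2\sqrt{k/m}$, interaction saves a factor of order $(m/k)^{1/4}$.

*Proofs.* The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

### 3.3 Limiting the effect of interaction

Let $\mathcal V_d=\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$. The *axis* of such a vector is the index of its nonzero coordinate.

Let $1\le k\le m$, and let $G_1,G_2\subseteq[n]$ be disjoint. Suppose the parties independently generate their inputs together with *tags*. Alice has $x_i\in\mathcal V_k$ and Bob has $y_i\in\mathcal V_m$, for $i\in G_1\cup G_2$. In the simplest case the tags are the records themselves. List Alice's tags with $G_1$ first, and Bob's with $G_2$ first. Assume the following.

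- **(T1)** The $x_i$ are independent and uniform. The $y_i$ are either independent and uniform, or have *distinct axes*. In the latter case $|G_1|,|G_2|\le\lceil m/2\rceil$, the axes are sampled without replacement independently in each group, and the signs are independent and uniform.
- **(T2)** If two possible initial segments of a party's list differ only in their last entry, the corresponding conditional laws of its input can be coupled to differ in at most two records.

Put $S_j=\sum_{i\in G_j}x_i\otimes y_i$, $I_A=1+n\varepsilon_A^2$ and $I_B=1+n\varepsilon_B^2$.

**Theorem 4 (Bilinear bound).** *Suppose the protocol is private with $\delta\le\min(\varepsilon_A,\varepsilon_B)/(n^5k^2m^4)$. For every fixed matrix $\Lambda$ with $\|\Lambda\|\le1$,*
$$\big(\mathbb E[T\langle S_1,\Lambda S_2\rangle]\big)^2\lesssim(I_A+I_B+mL^4)(mI_A+kI_B).\tag{2}$$
*If $I_A=I_B=I\ge kL^4$, then also*
$$\big(\mathbb E[T\langle S_1,\Lambda S_2\rangle]\big)^2\lesssim\begin{cases}mI^2L^4&\text{in general},\\ mI^2&\text{with distinct axes}.\end{cases}\tag{3}$$

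The full proof is in Appendix A. Its idea is to reveal Alice's tags on $G_1$ and Bob's on $G_2$, as in direct-sum arguments (Barak et al., 2010). The tables $S_1,S_2$ then become conditionally independent. They are also independent without conditioning. These two facts give a fourth-moment identity: any alignment of the posterior means must be offset by a loss of posterior variance. Privacy limits that loss in every direction.

## 4 Computational complexity

In the one-message test, Alice sends at most $n$ bits and uses $O(n+k)$ operations. Bob's tests depend only on counts and use $O(n+m)$ operations. The two-message test also runs in linear time.

## 5 Conclusion

With equal budgets, noisy random projections are an optimal way to detect dependence across two parties, apart from the logarithmic gaps stated above. With unequal budgets, under (1), one reply gives all the benefit that interaction can give. Secure computation can emulate a curator, so Theorem 1 also shows that information-theoretic privacy costs a factor of $\sqrt k$ over computational privacy on square tables, for constant $\alpha,\varepsilon$ and assuming oblivious transfer.

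## 6 Future work

We have not removed the squared logarithm in the remaining ranges of Theorems 1 and 2, nor optimized the condition on $\delta$. Budgets above one, conditional independence, and more than two parties are natural next cases.

---

## Appendix A. Proof of the bilinear bound

For a random matrix, write $[\![M]\!]_p=(\mathbb E\|M\|_{S_p}^p)^{1/p}$. We use two published inequalities, both for $p\ge2$.

**Fact 1** (Junge and Xu, 2003; order of the constant from Randrianantoanina, 2007). Matrix martingale differences $M_i$ satisfy
$$\Big[\!\!\Big[\sum M_i\Big]\!\!\Big]_p\lesssim p\left(\Big[\!\!\Big[\Big(\sum\mathbb E_{i-1}M_i^\top M_i\Big)^{1/2}\Big]\!\!\Big]_p+\Big[\!\!\Big[\Big(\sum\mathbb E_{i-1}M_iM_i^\top\Big)^{1/2}\Big]\!\!\Big]_p+\Big(\sum[\![M_i]\!]_p^p\Big)^{1/p}\right).$$
In particular, for vectors with $|M_i|\le c_i$, the $L_p$ norm of $|\sum M_i|$ is $O(p(\sum c_i^2)^{1/2})$.

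**Fact 2** (Macaev's theorem; see Gohberg and Krein, 1970). The strictly lower block-triangular part $A$ of a matrix $B$ satisfies $\|A\|_{S_p}\lesssim p\|B\|_{S_p}$.

### A.1 Tame sequences

For a random sequence $v=(v_i)$ in $\mathcal V_d$, put $\mu_i=\mathbb E[v_i\mid v_{<i}]$ and $\xi_i=v_i-\mu_i$. Fix a sufficiently large universal constant $C_0$. For $I\ge1$, call $v$ *$I$-tame* if:

1. $\mathbb E[v_iv_i^\top\mid v_{<i}]\preceq C_0\,\mathrm{Id}$ always.
2. Given any initial segment, the sum of $|\mu_i|^2$ over the remaining indices has $L_q$ norm at most $C_0(I+q)$, for all $q\ge1$.

An initial segment of a tame sequence is tame. So is the remainder, conditionally on that segment. We have $|\mu_i|^2\le C_0$ and $|\xi_i|\le2\sqrt d$. We also regard $v,\mu,\xi$ as stacked column vectors.

**Lemma 1 (Decomposition).** *Let $v$ be $I$-tame, with mean $\bar v$. Let $\Gamma$ have blocks $\Gamma_{ij}=\mathbb E v_iv_j^\top$ for $i\ne j$, and $\Gamma_{ii}=0$. Then $\Gamma=K+J$, where*
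$$K\succeq\bar v\bar v^\top,\qquad\|J\|\lesssim1,\qquad\operatorname{tr}K+\|J\|_F^2+\sum_i\|J_{ii}\|_{S_1}\lesssim I.$$

*Proof.* For $j<i$, we have $\Gamma_{ij}=\mathbb E\mu_i\mu_j^\top+\mathbb E\mu_i\xi_j^\top$. Hence
$$\Xi:=\Gamma-\bar v\bar v^\top=\operatorname{Cov}(\mu)+E,$$
where $E$ is symmetric, $E_{ij}=\mathbb E\mu_i\xi_j^\top$ for $j<i$, and $E_{ii}=-\mathbb E\mu_i\mu_i^\top$.

The matrix $\mathbb E\xi\xi^\top$ is block diagonal with norm at most $C_0$. Cauchy–Schwarz, applied to each row, gives $\|\mathbb E\mu\xi^\top\|_F^2\le C_0\mathbb E|\mu|^2$. Also $\|E_{ii}\|_F^2\le C_0\mathbb E|\mu_i|^2$. Thus $\|E\|_F^2\lesssim I$.

On the other hand, $\Xi$ equals $\operatorname{Cov}(v)$ minus the block-diagonal matrix with blocks $\mathbb Ev_iv_i^\top$. So $\Xi\succeq-C_0\mathrm{Id}$. Obtain $J$ from $\Xi$ by lowering all eigenvalues above $C_0$ to $C_0$. Then $\|J\|\le C_0$, $\Xi-J\succeq0$, and
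$$\|J\|_F^2+C_0\operatorname{tr}(\Xi-J)=\langle\Xi,J\rangle\le C_0\mathbb E|\mu|^2+\|E\|_F\|J\|_F.$$
Both terms on the left are therefore $O(I)$. Take $K=\bar v\bar v^\top+\Xi-J$. The remaining claims follow from $|\bar v|^2\le\mathbb E|\mu|^2$ and $J_{ii}=-K_{ii}$. ∎

Let $B$ be a symmetric matrix with $d'\times d'$ blocks $B_{ij}$. Let $\mathbf v$ be the matrix whose $i$th block row is $v_i^\top\otimes\mathrm{Id}_{d'}$, and define $\boldsymbol\xi,\boldsymbol\mu$ likewise. Put
$$B[v]=\mathbf v^\top B\mathbf v=\sum_{i,j}v_iv_j^\top\otimes B_{ij}.$$

**Lemma 2 (Quadratic forms).** *Let $v$ be $I$-tame in $\mathcal V_d$. Let $B$ be deterministic, with $\|B\|\lesssim1$ and $\|B\|_F^2+\sum_i\|B_{ii}\|_{S_1}\lesssim I'$, where $I'\ge1$. Let $p\ge4$ and $p\gtrsim\log(I+I'+d+d')$. Then:*

- (a) $(\mathbb E\|B[v]\|^p)^{1/p}\lesssim I+I'+dp^4$.
- (b) $\mathbb E\|B[v]\|_F^2\lesssim dI'(d+I+I')+I^2\min(d',I')$.
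- (c) $|\mathbb E\operatorname{tr}B[v]|\lesssim dI'+d'I$.
- (d) *For any deterministic $B'\succeq0$ with $\operatorname{tr}B'\lesssim I'$, we have* $\|\operatorname{tr}B'[v]\|_{L_2}\lesssim I'(d+I)$.

*Proof.* The choice of $p$ gives $(dd')^{1/p}\lesssim1$ and $\|B\|_{S_p}\lesssim1$.

*A linear estimate.* Let $\Theta$ have block rows $\Theta_i$, each with $d'$ rows and determined by $v_{<i}$. The increments of $\boldsymbol\xi^\top\Theta$ are $M_i=\xi_i\otimes\Theta_i$. They satisfy
$$\sum\mathbb E_{i-1}M_i^\top M_i\preceq4d\,\Theta^\top\Theta,\qquad\sum\mathbb E_{i-1}M_iM_i^\top\preceq C_0\|\Theta\|_F^2\,\mathrm{Id}_{dd'}.$$
Also $\sum\|M_i\|_{S_p}^p\le(2\sqrt d)^p\|\Theta\|_{S_p}^p$, because passing to the diagonal blocks of $\Theta\Theta^\top$ does not increase its $S_{p/2}$ norm. Fact 1 gives
$$[\![\boldsymbol\xi^\top\Theta]\!]_p\lesssim p\sqrt d\,[\![\Theta]\!]_p+p\,(\mathbb E\|\Theta\|_F^p)^{1/p}.\tag{4}$$

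*Off-diagonal blocks.* Let $A$ be the strictly lower block-triangular part of $B$. By Fact 2, $\|A\|_{S_p}\lesssim p$. Apply (4) to $\Theta=A^\top$, and then use the vector case of Fact 1:
$$[\![A\boldsymbol\xi]\!]_p\lesssim p^2\sqrt d+p\sqrt{I'},\qquad(\mathbb E\|A\boldsymbol\xi\|_F^q)^{1/q}\lesssim q\sqrt{dI'}\quad(q\ge2).$$
The second estimate also holds for $B\boldsymbol\xi$.

The $i$th block row of $A\boldsymbol\xi$ is determined by $v_{<i}$. So (4) applies again and gives
$$[\![\boldsymbol\xi^\top A\boldsymbol\xi]\!]_p\lesssim p^3d+p^2\sqrt{dI'}\lesssim I'+dp^4.$$
Orthogonality of the increments gives $\mathbb E\|\boldsymbol\xi^\top A\boldsymbol\xi\|_F^2\le4d\,\mathbb E\|A\boldsymbol\xi\|_F^2\lesssim d^2I'$.

*Diagonal blocks.* Let $\Sigma_i=\mathbb E_{i-1}\xi_i\xi_i^\top$. The sum $\sum\Sigma_i\otimes B_{ii}$ has operator norm $O(I')$ and Frobenius norm $O(\sqrt d\,I')$.

The martingale differences $(\xi_i\xi_i^\top-\Sigma_i)\otimes B_{ii}$ have $S_q$ norm $O(d\|B_{ii}\|_{S_q})$ for $q\ge2$. Their conditional squares sum to at most $O(dI')\,\mathrm{Id}$. Their sum therefore has $[\![\cdot]\!]_p$ norm $O(p\sqrt{dI'}+pd)$ and mean squared Frobenius norm $O(d^2I')$. Altogether,
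$$(\mathbb E\|B[\xi]\|^p)^{1/p}\lesssim I'+dp^4,\qquad\mathbb E\|B[\xi]\|_F^2\lesssim dI'(d+I').\tag{5}$$

*The drift.* Put $D=|\mu|^2$, so that $\|\boldsymbol\mu\|^2\le D$ and $\|\boldsymbol\mu\|_F^2=d'D$. Expanding $\mathbf v=\boldsymbol\xi+\boldsymbol\mu$ gives
$$\|B[v]\|\le\|B[\xi]\|+\|B\boldsymbol\xi\|^2+(1+\|B\|)D.$$
Here $\|B\boldsymbol\xi\|^2=\|(B^2)[\xi]\|$, and $B^2$ satisfies the same hypotheses as $B$. Thus (5) and tameness prove (a). Similarly,
$$\|B[v]\|_F\le\|B[\xi]\|_F+2\sqrt D\,\|B\boldsymbol\xi\|_F+D\min\big(\sqrt{d'}\|B\|,\|B\|_F\big).$$
Squaring and applying Cauchy–Schwarz proves (b).

*Traces.* Write $\widetilde B=(\operatorname{tr}B_{ij})_{ij}$. This operation preserves positivity and trace, and satisfies $\|\widetilde B\|\le d'\|B\|$ and $\|\widetilde B\|_F^2\le d'\|B\|_F^2$. With $K,J$ from Lemma 1,
$$\mathbb E\operatorname{tr}B[v]=d\operatorname{tr}B+\langle\widetilde B,\widetilde K\rangle+\langle\widetilde B,\widetilde J\rangle.$$
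The terms are $O(dI')$, $O(d'I)$ and $O(\sqrt{d'I'\cdot dI})$. This proves (c).

Finally, diagonalize $\widetilde{B'}$. Then $\operatorname{tr}B'[v]$ is a nonnegative combination, of total weight $O(I')$, of terms $|\sum_i c_iv_i|^2$ with $\sum_i c_i^2=1$. Each term is at most $2|\sum_i c_i\xi_i|^2+2D$, which has $L_2$ norm $O(d+I)$. This proves (d). ∎

### A.2 Privacy makes the posteriors tame

Replace $T$ by its conditional expectation given $\pi$ and all tags. By conditional independence, this is a $[0,1]$-valued function of $\pi$ and the deciding party's tags. Set it to zero on impossible configurations.

**Removing $\delta$.** Fix a party with budget $\varepsilon$, and an initial segment of its list. Before $\pi$ is seen, the next tag is uniform on a set of admissible values. This set is closed under negation and covers at least half the axes.

By (T2) and group privacy, the laws of $\pi$ under two admissible values $z,z'$ satisfy the privacy inequality with parameters $(2\varepsilon,4\delta)$. Consider the event that their likelihood ratio exceeds $e^{4\varepsilon}$. Its probability under $z$ is at most $4\delta/(1-e^{-2\varepsilon})$. It therefore has probability $O(\delta/\varepsilon)$ under every admissible value.

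Call a transcript and segment *bad* if this event occurs for some $z,z'$. By a union bound, the probability that either list meets a bad pair is
$$\eta\lesssim\frac{nm^2\delta}{\min(\varepsilon_A,\varepsilon_B)}\le(n^2km)^{-2}.$$

Now modify the joint law. Draw $\pi$ as before, and generate the two lists independently from their posteriors, one tag at a time. From a list's first bad pair onward, draw its tags uniformly from the admissible values. This moves the law by at most $\eta$ in total variation. Since $|\langle S_1,\Lambda S_2\rangle|\le n^2km$, the expectation in Theorem 4 changes by $O(1)$.

Under the modified law, the conditional probabilities of the admissible tags are always within a factor $e^{4\varepsilon}$ of each other. In dimension $d$, they are $O(1/d)$, and those of opposite tags differ by $O(\varepsilon/d)$. Hence $\mathbb E[v_iv_i^\top\mid\pi,v_{<i}]\preceq O(1)\,\mathrm{Id}$ and $|\mu_i|^2\lesssim\varepsilon^2$.

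**Including the verdict.** Append to $\pi$ a bit $\zeta$ that equals $1$ with probability $(1+T)/3$. Then
$$\mathbb E[T\langle S_1,\Lambda S_2\rangle]=\mathbb E[(3\zeta-1)\langle S_1,\Lambda S_2\rangle].\tag{6}$$
Conditioning on $\zeta$ keeps the lists independent. It reweights the deciding party's posterior by a function $h$ with values in $[1/3,2/3]$.

Let $h_i$ be the Doob martingale of $h$ before reweighting, and put $a_i=\mathbb E_{i-1}(h_i-h_{i-1})^2$. Reweighting changes conditional probabilities by a factor of at most two. It changes $\mu_i$ by
$$\mathbb E_{i-1}[v_i(h_i-h_{i-1})]/h_{i-1},$$
whose squared norm is $O(a_i)$ by Cauchy–Schwarz.

We have $\mathbb E_{i-1}\sum_{j\ge i}a_j\le1$. Expanding in ordered indices and conditioning successively gives $\mathbb E(\sum_j a_j)^q\le q!$ for every positive integer $q$. The same holds for the remaining indices after any initial segment, and reweighting costs at most a factor of two.

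Thus, given $(\pi,\zeta)$, the lists are independent, Alice's is $I_A$-tame, and Bob's is $I_B$-tame.

### A.3 The fourth-moment identity

Write $x^{(j)},y^{(j)}$ for the tags in $G_j$, and let
$$\mathcal F=\sigma(\pi,\zeta,x^{(1)},y^{(2)}),\qquad U_j=\mathbb E[S_j\mid\mathcal F].$$
Given $\mathcal F$, the lists $y^{(1)}$ and $x^{(2)}$ are independent. So $\mathbb E[\langle S_1,\Lambda S_2\rangle\mid\mathcal F]=\langle U_1,\Lambda U_2\rangle$. By (6), it suffices to bound $\mathbb E\langle U_1,\Lambda U_2\rangle^2$.

Define
$$\Phi_j=\sum_{i\ne l\in G_j}x_ix_l^\top\otimes y_iy_l^\top.$$
Under the original law, $\Phi_1$ and $\Phi_2$ are independent with mean zero. Their Frobenius norms and traces are at most $n^2km$ in absolute value. Under the modified law, therefore,
$$\mathbb E\langle\Phi_1,\Lambda\Phi_2\Lambda^\top\rangle=O(1),\qquad\mathbb E\operatorname{tr}\Phi_j=O(1).\tag{7}$$

Apply Lemma 1 to $y^{(1)}$ given $(\pi,\zeta,y^{(2)})$, obtaining $K^y,J^y$. Put $K_1=K^y[x^{(1)}]$ and $J_1=J^y[x^{(1)}]$. Similarly, apply it to $x^{(2)}$ given $(\pi,\zeta,x^{(1)})$, and put $K_2=K^x[y^{(2)}]$ and $J_2=J^x[y^{(2)}]$, with the tensor factors swapped. Then
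$$\mathbb E[\Phi_j\mid\mathcal F]=K_j+J_j,\qquad K_j\succeq U_jU_j^\top.$$

Conditional independence lets us replace each $\Phi_j$ in (7) by $K_j+J_j$. Positivity gives $\langle U_1,\Lambda U_2\rangle^2\le\langle K_1,\Lambda K_2\Lambda^\top\rangle$. Consequently
$$\mathbb E\langle U_1,\Lambda U_2\rangle^2\le O(1)+\mathbb E\big[\|J_1\|\operatorname{tr}K_2+\|J_2\|\operatorname{tr}K_1+\|J_1\|_F\|J_2\|_F\big].\tag{8}$$

Given $(\pi,\zeta,y^{(2)})$, the matrices $K^y,J^y$ are fixed and $x^{(1)}$ is $I_A$-tame. So Lemma 2 applies with $(d,d',I,I')=(k,m,I_A,I_B)$. For $K_2,J_2$, it applies with $(m,k,I_B,I_A)$.

Put $\bar I=I_A+I_B$, $V=mI_A+kI_B$ and $p=4+\log(\bar I+m)$. For $d\le m$ we have $dp^4\lesssim\bar I+dL^4$, as one sees by treating $\bar I\le m^2$ and $\bar I>m^2$ separately. By (7), $\mathbb E\operatorname{tr}K_j=O(1)-\mathbb E\operatorname{tr}J_j$. Lemma 2 gives the following bounds, up to constants.

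| Quantity | $j=1$ | $j=2$ |
|---|---|---|
| $L_p$ norm of $\Vert J_j\Vert$ | $\bar I+kL^4$ | $\bar I+mL^4$ |
| $\mathbb E\Vert J_j\Vert_F^2$ | $kI_B(k+\bar I)+I_A^2\min(m,I_B)$ | $mI_A(m+\bar I)+kI_B^2$ |
| $\mathbb E\operatorname{tr}K_j$ | $V$ | $V$ |
| $L_2$ norm of $\operatorname{tr}K_j$ | $I_B(k+I_A)$ | $I_A(m+I_B)$ |

Let $p'$ be conjugate to $p$. Interpolation gives
$$\|\operatorname{tr}K_j\|_{L_{p'}}\le\|\operatorname{tr}K_j\|_{L_1}^{1-2/p}\|\operatorname{tr}K_j\|_{L_2}^{2/p}\lesssim1+\mathbb E\operatorname{tr}K_j.$$
By Hölder's inequality, the first two products in (8) have expectation $O((\bar I+mL^4)V)$. Both Frobenius entries of the table are $O((\bar I+m)V)$. This proves (2).

Now suppose $I_A=I_B=I\ge kL^4$.

- The first product in (8) has expectation $O(mI^2)$.
- The Frobenius entries are $O(I^2\min(m,I))$ and $O(mI\max(m,I))$. So the third product also has expectation $O(mI^2)$.
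- The last two rows give $\mathbb E\operatorname{tr}K_1\lesssim I\min(m,I)$. So the second product has expectation $O(mI^2L^4)$.

With distinct axes, $\|\sum_{i\in G_2}y_iy_i^\top\|\le m$, and hence $\|J_2\|\lesssim m$ always. This removes the factor $L^4$ and proves (3). ∎

## Appendix B. Proofs of the lower bounds

We use the alphabets $\mathcal V_k$ and $\mathcal V_m$, which have $2k$ and $2m$ symbols. Replacing the original $k,m$ by $\lfloor k/2\rfloor,\lfloor m/2\rfloor$ affects only constants. We choose $c$ small first, and then $\alpha_0$ small in terms of $c$. A test may ignore records, so it suffices to rule out the largest sample size in question.

### B.1 A test must have a large second derivative

For $Z\in[-1,1]^{k\times m}$, consider the paired perturbation, in the style of Paninski (2008),
$$P_Z(x,y)=\frac1{4km}\left(1+\frac{x^\top Zy}{\sqrt{km}}\right).$$
Its marginals are uniform, and $\mathrm{TV}(P_Z,P_0)=\sum_{a,b}|Z_{ab}|/(2km)$. Let $F(Z)$ be the probability that a test outputs $1$. This is a polynomial in $Z$.

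We reach the alternatives along a diffusion, a device from Wu's (2022) treatment of the Raz–Tal theorem. Let the entries of $Z(t)$ be independent Brownian motions, started at zero and stopped at $\pm\theta$, where $\theta=8\alpha\le1/2$.

Each entry has mean stopping time $\theta^2$. By Markov's inequality, at time $t_0=200\theta^2$ at least half the entries have stopped with probability at least $0.99$. In that case $\mathrm{TV}(P_{Z(t_0)},P_0)\ge2\alpha$. Itô's formula gives
$$0.3\le\mathbb EF(Z(t_0))-F(0)=\frac12\int_0^{t_0}\mathbb E\sum_{a,b}\mathbf 1\{|Z_{ab}(t)|<\theta\}\,\partial_{ab}^2F(Z(t))\,dt.$$
Hence there are $Z\in[-\theta,\theta]^{k\times m}$ and $\lambda_{ab}\in\{0,1\}$ with
$$\sum_{a,b}\lambda_{ab}\,\partial_{ab}^2F(Z)\gtrsim\alpha^{-2}.\tag{9}$$

### B.2 The first term of Theorem 1, and Theorem 3

We move the base point back to independence by revealing some records. Hadar et al. (2019) use common randomness for a related shift.

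Assign each record independently to $G_1$, $G_2$ or neither, with probabilities $1/4,1/4,1/2$. Draw the records in $G_1\cup G_2$ from $P_0$, and the others from $P_{2Z}$. Each record then has law $P_Z$.

Since $\partial_{ab}P_Z=P_0\cdot(x\otimes y)_{ab}/\sqrt{km}$, differentiating $P_Z^{\otimes n}$ twice gives
$$\sum_{a,b}\lambda_{ab}\,\partial_{ab}^2F(Z)=\frac{16}{km}\mathbb E[T\langle S_1,\Lambda S_2\rangle],\qquad\Lambda=\operatorname{diag}(\lambda_{ab}).$$
By (9), we can fix the groups and the records outside them so that
$$\mathbb E[T\langle S_1,\Lambda S_2\rangle]\gtrsim km/\alpha^2.\tag{10}$$
The inputs are now independent, and (T1) and (T2) hold with the records as tags.

In Theorem 1, $n\le N$ implies $n^5k^2m^4/\varepsilon\le N^{13}$. So the condition on $\delta$ in Theorem 4 holds.

**Under (1).** Put $A=n\varepsilon_A^2$ and $B=n\varepsilon_B^2$, and suppose
$$(A+B)(mA+kB)\le c^2(km/\alpha^2)^2.\tag{11}$$
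Then $mA+kB\le ckm^{3/2}/\alpha^2$ and $A+B\le cm\sqrt k/\alpha^2$. Also $mL^4\lesssim k\sqrt m/\alpha^2$ by (1). The right side of (2) is therefore at most a constant times
$$(A+B+mL^4)(mA+kB+m)\lesssim(c+\alpha^2)(km/\alpha^2)^2.$$
This contradicts (10).

The left side of (11) has the order of $n^2\max\{m\varepsilon_A^4,\,m\varepsilon_A^2\varepsilon_B^2,\,k\varepsilon_B^4\}$. This proves the interactive lower bound in Theorem 3, and the first term in Theorem 1 under (1).

**Without (1).** Take $n=\lfloor ck\sqrt m/(\alpha^2\varepsilon^2L^2)\rfloor$. Since $L^6\lesssim\sqrt m$, a small $\alpha_0$ ensures $n\varepsilon^2\ge kL^4$. By (3), the left side of (10) is $O(ckm/\alpha^2)$. This is again a contradiction.

### B.3 The second term of Theorem 1

Suppose the second term is the larger one. It is then $O(m)$. Take $n=\lfloor c(km/(\alpha^2\varepsilon^2))^{2/3}\rfloor$. Our choice of constants ensures $n\le m$ and $n\varepsilon^2\ge50kL^4$.

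We hide the signal among heavy symbols, as in closeness testing (Chan et al., 2014). Let $H_1,\dots,H_n$ be independent and uniform in $[m]$. Define $P_{Z,H}$ as follows.

- With probability $1/2$, draw the record from $P_Z$.
- Otherwise, choose a uniform index $r\in[n]$ and give Bob the axis $H_r$. His sign and Alice's symbol are independent and uniform.

The product of the marginals of $P_{Z,H}$ is $P_{0,H}$, and $P_{Z,H}-P_{0,H}=(P_Z-P_0)/2$. So (9) holds with $F$ now denoting the rejection probability averaged over $H$.

Write $a_i$ for Alice's axis, and $\sigma_i$ for the product of the two signs in record $i$. Let $t_{ij}(a,b)$ be $\mathbb E[T\sigma_i\sigma_j]$ when records $i,j$ both have axes $(a,b)$ and uniform signs, and the other records follow this model. Then
$$\partial_{ab}^2F(Z)=\frac1{2k^2m^2}\sum_{i<j}t_{ij}(a,b).$$

Consider an auxiliary experiment with $n+1$ heavy indices. Each record chooses each of them with probability $1/(2n+1)$, and otherwise comes from $P_Z$. Call two records *twins* if they are the only records choosing some index $r$. A given pair are twins with probability
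$$q=\frac{n+1}{(2n+1)^2}\left(\frac{2n}{2n+1}\right)^{n-2}\ge\frac1{10n}.$$
Given this event, $H_r$ is uniform, and the other records independently follow exactly the model with $n$ heavy indices. Define
$$Q=\sum_{\text{twins }\{i,j\}\text{ with index }r}k\,\mathbf 1\{a_i=a_j\}\,\lambda_{a_iH_r}\sigma_i\sigma_j.$$
It follows that
$$\sum_{a,b}\lambda_{ab}\,\partial_{ab}^2F(Z)=\frac{\mathbb E[TQ]}{2kmq}.\tag{12}$$

The number $M$ of twin pairs has mean at least $(n-1)/20$. One record's choice changes it by at most two. By the bounded differences inequality, $\Pr[M<n/50]\le e^{-\Omega(n)}$. This event contributes at most $kn\,e^{-\Omega(n)}\lesssim\varepsilon^2\sqrt n$ to $\mathbb E[TQ]$.

Suppose $M\ge n/50\ge k$. Put a random member of each twin pair in $G_1$ and the other in $G_2$. Condition on these two sets, on $H$, on the set of indices used by twins, and on all other records. The maps from $G_1$ and $G_2$ to those $M$ indices are now independent uniform bijections.

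Tag each of Bob's twin records by its index and sign, viewed as an element of $\mathcal V_M$. Then $Q=\langle S_1,\Lambda'S_2\rangle/M$ for a fixed diagonal contraction $\Lambda'$.

Split each group into two nearly equal parts by record number. Each of the four resulting bilinear terms satisfies (T1) with distinct axes. It also satisfies (T2): to change the next index, swap it with the record of the same full group that holds the desired one. By (3), the conditional expectation of $TQ$ is $O(n\varepsilon^2/\sqrt M)=O(\varepsilon^2\sqrt n)$.

Thus (12) is $O(n^{3/2}\varepsilon^2/(km))=O(c^{3/2}/\alpha^2)$, which contradicts (9). This completes the lower bounds in Theorem 1. ∎

### B.4 Smooth densities

Divide each coordinate into $\ell$ equal intervals, giving $k=\ell^{d_1}$ and $m=\ell^{d_2}$ cells. Fix nonzero smooth functions $\phi,\psi$ with integral zero, bounded by one and supported inside the respective unit cubes. Let $\phi_a,\psi_b$ be their copies on cells $a,b$, rescaled in the argument only.

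Alice replaces a symbol with axis $a$ and sign $\pm$ by a point in cell $a$ with density $k(1\pm\phi_a)$. Bob does the same with $\psi$. This acts on each record separately, so it preserves privacy. It turns $P_Z$ into the density
$$f_Z(x,y)=1+\sum_{a,b}Z_{ab}\phi_a(x)\psi_b(y).$$

The marginals of $f_Z$ are uniform, and $\|f_Z-1\|_2\ge\|f_Z-1\|_1\gtrsim\mathrm{TV}(P_Z,P_0)$. If $|Z_{ab}|\le8\alpha$, its Hölder norm is at most $1+O(\alpha\ell^\beta)$.

Take $\alpha$ to be a large constant times $\rho$, and $\ell$ to be the integer part of a small constant times $\rho^{-1/\beta}$. A test for smooth densities then gives a test for the family used in B.1 and B.2. Here $k\sqrt m/(\alpha^2\varepsilon^2)\asymp N$. Condition (1) holds for small $\rho$ when $d_2/2-d_1<2\beta$, and always $L\asymp\log(1/\rho)$. Both lower bounds in Theorem 2 follow. ∎

### B.5 One simultaneous round

Suppose Bob decides. We may discard his own message, so in (10) the transcript is independent of his tags. Given $\pi$, Alice's list is $I_A$-tame. Let $\Gamma=K+J$ be its decomposition, and put $\Lambda_b=\operatorname{diag}(\lambda_{1b},\dots,\lambda_{kb})$. Then
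$$\mathbb E[\langle S_1,\Lambda S_2\rangle\mid\pi,y]=\sum_b\sum_{i\in G_1,\,j\in G_2}y_{ib}y_{jb}\operatorname{tr}(\Lambda_b\Gamma_{ij}).$$

The variables $y_{ib}y_{jb}$ are orthonormal. For each $b$, the matrix $(\operatorname{tr}(\Lambda_bK_{ij}))_{ij}$ is positive semidefinite with trace $O(I_A)$. Also $\sum_{i,j}\operatorname{tr}(\Lambda_bJ_{ij})^2\lesssim kI_A$. So the displayed quantity has $L_2$ norm $O(\sqrt m(I_A+k))$.

For small $\alpha$, (10) now forces $n\varepsilon_A^2\gtrsim k\sqrt m/\alpha^2$. If Alice decides, the same argument gives $n\varepsilon_B^2\gtrsim m\sqrt k/\alpha^2$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 One message

Put $\Delta=P-P_X\otimes P_Y$, $g(y)=\sum_xu(x)\Delta(x,y)$ and $\kappa=\tanh(\varepsilon/2)$. The law of $(W,Y)$ differs from the product of its marginals by $\kappa w\,g(y)/2$ at $(w,y)$. This vanishes under independence.

Let $s=\sum_y\|\Delta(\cdot,y)\|_2\ge\|\Delta\|_1/\sqrt k$. Khintchine's inequality gives $\mathbb E\|g\|_1\ge s/\sqrt2$, and Minkowski's gives $\mathbb E\|g\|_1^2\le s^2$. Similarly, $\mathbb E\|g\|_2^2=\|\Delta\|_2^2$ and $\mathbb E\|g\|_2^4\le3\|\Delta\|_2^4$. All norms of $\Delta$ here are entrywise. By the Paley–Zygmund inequality,
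$$\Pr\Big[\|g\|_1\ge\frac{\|\Delta\|_1}{\sqrt{8k}}\Big]\ge\frac18,\qquad\Pr\Big[\|g\|_2^2\ge\frac{\|\Delta\|_2^2}2\Big]\ge\frac1{12}.\tag{13}$$
Each event therefore occurs in some batch with probability above $0.96$. A known alternative can then be detected with $O(k/(\alpha^2\varepsilon^2))$ samples, as claimed in the introduction.

Three records give Bob one sample from the joint law and one independent sample from the product law. He uses one of two tests of Chan et al. (2014) for equality of distributions on $2m$ symbols.

- Distance $\gamma$ in $\ell_1$ is detected with $O(\sqrt m/\gamma^2+m^{2/3}/\gamma^{4/3})$ samples.
- Distance $\gamma$ in $\ell_2$ is detected with $O(\sqrt b/\gamma^2)$ samples, if both squared $\ell_2$ norms are at most $b$.

The first, with $\gamma\asymp\alpha\varepsilon/\sqrt k$, proves the upper bound in Theorem 1. This argument does not use $k\le m$. Under (1), running it in either direction gives the first and third terms in Theorem 3.

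For Theorem 2, bin the data as in B.4. Arias-Castro, Pelletier and Saligrama (2018) prove that the cellwise average $\bar h$ of a function $h$ in a fixed $\beta$-Hölder ball satisfies
$$\|\bar h\|_2\ge c_1\|h\|_2-c_2\ell^{-\beta},$$
where $c_1,c_2>0$ depend only on the ball and the dimension.

Apply this to $h=f-f_Xf_Y$, with $\ell$ a large constant times $\rho^{-1/\beta}$. The binned table satisfies $\|\Delta\|_2^2\gtrsim\rho^2/(km)$. The second test applies with $b=R/m$ and $\gamma^2\asymp\varepsilon^2\rho^2/(km)$. It uses $O(k\sqrt m/(\varepsilon^2\rho^2))=O(N)$ samples. ∎

### C.2 Two messages

It remains to attain the middle term in Theorem 3. We may assume $\varepsilon_A\le\varepsilon_B$. The protocol first estimates a direction and then measures along it, as Berrett and Butucea (2020) do in the local model.

Consider a batch of $n=C'k\sqrt m/(\alpha^2\varepsilon_A\varepsilon_B)$ records, with $C'$ large. By (1), $n\varepsilon_B^2\ge m$.

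1. Alice draws $u$ and sends the $W_i$ for the first half, using budget $\varepsilon_A$.
2. From disjoint records in that half, Bob forms independent $\mathrm{Poisson}(n/100)$ numbers of joint and product samples. He runs out of records with probability $e^{-\Omega(n)}$. Let $V_y$ be the sum of $W$ over joint samples at $y$, minus the corresponding sum over product samples.
3. Independently for each $y$, Bob sets $w(y)=\operatorname{sign}(V_y+\mathrm{Lap}(2/\varepsilon_B))$ with probability $1/2$, and otherwise chooses a uniform sign. He sends $\varepsilon_B$-randomized responses of $w(Y_i)$ for the second half.
4. Alice estimates their covariance with $u(X_i)$. She rejects if its absolute value exceeds a large constant times $n^{-1/2}$.

**Privacy.** A record of Bob's in the first half changes $(V_y)$ by at most two in $\ell_1$, so $w$ is $\varepsilon_B$-private. His other records each enter one randomized response. Each of Alice's records enters at most one.

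**Accuracy.** Given $u$ and $w$, the covariance in step 4 is $\tanh(\varepsilon_B/2)\sum_yg(y)w(y)$. It is zero under independence. Under an alternative, fix $u$ with $\gamma:=\|g\|_1\gtrsim\alpha/\sqrt k$, as provided by (13).

The $V_y$ are independent differences of Poisson variables. Put $s_y^2=nP_Y(y)+\varepsilon_B^{-2}$. Multiplying the noisy $V_y$ by the sign of $g(y)$ gives a variable distributed as
$$A-A'+\mathrm{Poisson}(\nu_y),\qquad\nu_y\asymp n\varepsilon_A|g(y)|.$$
The three terms are independent. The variables $A,A'$ are identically distributed, each the sum of a Poisson and an exponential variable, with variance $O(s_y^2)$.

By Chebyshev's inequality, half the mass of $A$ lies in $O(1+s_y/t)$ intervals of length $t$. Cauchy–Schwarz then gives $\Pr[|A-A'|<t]\gtrsim\min(1,t/s_y)$. By symmetry of $A-A'$, and since $s_y\ge1$,
$$g(y)\,\mathbb Ew(y)\gtrsim|g(y)|\min(1,\nu_y/s_y).$$

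We have $\sum_ys_y\le\sqrt{m(n+m\varepsilon_B^{-2})}\lesssim\sqrt{mn}$. Split the sum according to which term attains the minimum, and apply Cauchy–Schwarz:
$$\mathbb E\sum_yg(y)w(y)\gtrsim\min\big\{\gamma,\ \varepsilon_A\gamma^2\sqrt{n/m}\big\}\gtrsim\frac{\sqrt{C'}}{\varepsilon_B\sqrt n}.$$

The $w(y)$ are independent signs with variance at least $3/4$. The fourth moment of this sum is therefore at most a constant times its squared second moment. By the Paley–Zygmund inequality, its absolute value is at least half its mean with probability bounded below by a universal constant.

Alice's estimate has standard error $O(n^{-1/2})$. Run a sufficiently large constant number of batches in parallel, and reject if any batch does. Choose the threshold in step 4 to control false rejection, and then take $C'$ large. This gives a test with two messages and completes the proof of Theorem 3. ∎

## References

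Acharya, J., Canonne, C. L., Freitag, C., Sun, Z., and Tyagi, H. (2021). Inference under information constraints III: Local privacy constraints. arXiv:2101.07981.

Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 50.

Andoni, A., Malkin, T., and Nosatzki, N. S. (2019). Two party distribution testing: Communication and security. *ICALP*. arXiv:1811.04065.

Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30.

Auddy, A., Cai, T. T., and Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Barak, B., Braverman, M., Chen, X., and Rao, A. (2010). How to compress interactive communication. *STOC*.

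Berrett, T. B. and Butucea, C. (2020). Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *NeurIPS*.

Chakraborty, A., Auddy, A., and Cai, T. T. (2025). When data can't meet: Estimating correlation across privacy barriers. *NeurIPS*.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*. arXiv:1901.09100.

Junge, M. and Xu, Q. (2003). Noncommutative Burkholder/Rosenthal inequalities. *Annals of Probability*, 31.

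Kim, I. and Schrab, A. (2023). Differentially private permutation tests. arXiv:2310.19043.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

Randrianantoanina, N. (2007). Conditioned square functions for noncommutative martingales. *Annals of Probability*, 35.

Vepakomma, P., Amiri, M. M., Canonne, C. L., Raskar, R., and Pentland, A. (2022). Private independence testing across two parties. arXiv:2207.03652.

Vepakomma, P., Pushpita, S. N., and Raskar, R. (2021). Private measurement of nonlinear correlations between data hosted across multiple parties. arXiv:2110.09670.

Wu, X. (2022). A stochastic calculus approach to the oracle separation of BQP and PH. *Theory of Computing*, 18.
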